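# The Price of Lifetime Anonymity in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a random codebook can make a message $k$-anonymous, meaning that at least $k$ inputs explain it. The guarantee erodes over rounds, because the server can intersect the candidate sets. We determine the cost of keeping it throughout training. Suppose that $K$ users hold i.i.d. records from a universe of size $N$, and that each record determines an update in the unit ball of $\mathbb R^d$. For all $d$, $K$ and $k\le N/4$, the optimal mean squared error of the aggregated update, for the worst update map and record distribution, equals

$$\min\Bigg\{1,\ \frac1K+\min\Bigg\{\frac{d}{KB},\ \frac kK,\ \sqrt{\frac{\ln(e+k\sqrt{B/K})}{KB}}\Bigg\}\Bigg\},\qquad B=\ln\frac Nk,$$

up to universal constants. The lower bound covers fully interactive protocols, and the upper bound uses one message per user. The law extends to lifetime budgets of $\varepsilon\ge\ln4$ for local differential privacy and of $b\ge2$ bits. For smooth, strongly convex losses with bounded gradients, it gives the optimal worst-case excess risk up to a factor of the order of the condition number. In particular, anonymity as large as $N^{1-c}$, for fixed $c>0$, permits error $O(K^{-1/2})$ regardless of $d$ and $N$. The results are information-theoretic: the server's computation is not restricted.

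## 1 Introduction

Federated learning trains a model from updates computed on the users' devices. Updates reveal information about local data and are costly to transmit, so they are usually compressed and perturbed. The standard guarantee against a curious server is local differential privacy (LDP). Another is $k$-anonymity [1], which asks only that many candidates remain.

Lang, Shlezinger, D'Oliveira and El Rouayheb [2] observed that compression can itself supply anonymity. Their compressed private aggregation (CPA) scheme labels the possible values of each quantized sub-vector with a balanced random codebook, and passes the label through randomized response. Its distortion bound decays as $1/K$, with a constant linear in the model size.

The anonymity of CPA holds for one round. If two datasets give different quantized sub-vectors, a fresh balanced codebook gives them different labels with probability at least one half. Candidate sets therefore shrink as training proceeds. This leaves a basic question: how accurately can a server learn if $k$ candidates must survive the whole procedure?

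Existing results cover parts of this question. Random candidate sets were studied as a privacy mechanism in [3]. Under LDP and bit constraints, Chen, Kairouz and Özgür [4] found the optimal $1/K$ rates for the Euclidean ball and for one-hot vectors. Lower bounds for interactive protocols appear in [5], [6]. For arbitrary $N$-point domains and $\varepsilon=O(1)$, projection methods give mean squared error (MSE) of about $\sqrt{\ln N/K}$ [7], [8]. In that privacy regime, domain-specific characterizations are known for non-interactive protocols [9] and for unbiased ones [10]. To our knowledge, no tight rate was known for lifetime anonymity. Nor was one known for worst-case $N$-point domains at large $\varepsilon$ or $b$ and arbitrary $K$.

**Table I.** Comparison with earlier aggregation bounds.

| Work | Constraint | Updates | MSE |
|---|---|---|---|
| CPA [2] | per-round anonymity, LDP, bits | lattice points | $O(1/K)$, constant linear in $d$ |
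| [4] | LDP with $\varepsilon\ge1$, bits | Euclidean ball | $d/(K\min\{\varepsilon,b\})$ |
| [4] | LDP with $\varepsilon\ge1$, bits | one-hot | $N/(K\min\{e^\varepsilon,2^b,N\})$ |
| [7], [8] | LDP with constant $\varepsilon$ | any $N$ points | about $\sqrt{\ln N/K}$ |
| This work | lifetime $k\le N/4$, $\varepsilon\ge\ln4$, $b\ge2$ | any $N$ points | (2), worst-case tight for every $K$ |

The contributions are as follows.

- **The optimal aggregation error.** Theorem 1 determines the worst-case minimax MSE up to universal constants, including the argument of the logarithm. Interaction does not improve it.
- **A scheme that attains it.** Some users report candidate lists, and others report directions. Averaging either type of report costs a factor proportional to $k$ or to $d/B$. Decoding both together removes the dependence on $d$ and makes the dependence on $k$ logarithmic. The main tool is a recursion between estimation error and mutual information (Lemma 4).
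- **Learning guarantees.** Theorem 2 carries the law over to smooth, strongly convex FL with bounded gradients, up to the condition number. It also gives a dimension-free bound without smoothness.

Section 2 sets up the problem, Section 3 describes the scheme, Section 4 analyzes it and proves the converse, and Section 5 concludes.

*Notations.* The norm $\|\cdot\|$ is Euclidean, and information is measured in nats. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## 2 System Model and Preliminaries

### 2.1 Federated Learning

Let $\mathcal X$ be a universe of $N$ records. A record may be a user's entire local dataset. Users $r=1,\dots,K$ hold records $X_r$, drawn independently from an unknown distribution $p$.

In *aggregation*, a known map $g$ sends $\mathcal X$ to the unit ball of $\mathbb R^d$, and the server estimates

$$\mu=\sum_x p(x)g(x).$$

The federated average $\frac1K\sum_r g(X_r)$ is within MSE $1/K$ of $\mu$. In *learning*, a loss $f(w,x)$ is known, and the server minimizes $F(w)=\sum_xp(x)f(w,x)$ over a compact convex set $\mathcal W\subset\mathbb R^d$.

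### 2.2 Information-Theoretic Preliminaries

We use two standard facts. The Donsker–Varadhan inequality states that, for a probability measure $\nu$ and a finite measure $\nu_0$,

$$\int\varphi\,d\nu\le \mathrm{KL}(\nu\|\nu_0)+\ln\int e^{\varphi}d\nu_0.\tag{DV}$$

For the second, let $\mu$ be a bounded random vector and let $Z_s=\mu+\gamma/\sqrt s$, where $\gamma$ is an independent standard Gaussian vector. The I-MMSE identity [11] states that

$$I(\mu;Z_s)=\frac12\int_0^s\mathbb E\big\|\mu-\mathbb E[\mu\mid Z_{s'}]\big\|^2ds'.\tag{IM}$$

### 2.3 Problem Description

**Threat model.** The server is honest but curious. It may address any user repeatedly, over any finite number of rounds. A reply depends on the user's record, the history and her private coins. The transcript $\tau$ consists of all shared seeds, requests and replies. Its probability factors as $a(\tau)\prod_r f_r(\tau,x_r)$, so the records are independent given $\tau$. We write sums over transcripts, which become integrals for continuous alphabets.

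**Problem formulation.** A protocol is *admissible* if the following hold for every user, over the entire execution.

- **R1 (Anonymous).** Given the transcript and even her private coins, at least $k$ records would have produced all of her replies.
- **R2 (Private).** Changing her record changes the probability of any transcript by a factor of at most $e^\varepsilon$.
- **R3 (Compressed).** She sends at most $b$ bits in total, in replies whose lengths are set by the requests.

R1 applies the anonymity definition of [2] to the whole transcript. Each requirement can be dropped by taking $k=1$, $\varepsilon=\infty$ or $b=\infty$. Define

$$M=\min\{N/k,\ e^\varepsilon,\ 2^b\},\qquad \kappa=N/M\ge1,\qquad B=\ln M.\tag{1}$$

**We assume $M\ge4$ throughout.** Under anonymity alone, $\kappa=k$.

The quantity of interest is

$$D^*(K)=\sup_g\ \inf_{\text{admissible protocols}}\ \sup_p\ \mathbb E\|\hat\mu-\mu\|^2.$$

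We will show that it has the same order as

$$\Phi(K)=\min\Bigg\{1,\ \frac1K+\min\Bigg\{\frac{d}{KB},\ \frac\kappa K,\ \sqrt{\frac{\ln(e+\kappa\sqrt{B/K})}{KB}}\Bigg\}\Bigg\}.\tag{2}$$

## 3 Anonymous Aggregation from Lists and Directions

### 3.1 Initialization and Encoding

As in CPA, each user applies a seeded labeling and then randomized response. There are $m=\lfloor M/2\rfloor$ labels, so $m\ge2$ and $N/m\le3\kappa$. Split $\mathcal X$ into two fixed halves, each of size at least $\lfloor N/2\rfloor\ge mk$. Each user has an independent seed and proceeds as follows.

1. The seed selects one half $S$ uniformly. Its records are called *active*.
2. The other half receives a fixed labeling with at least $k$ records per label, followed by a uniform cyclic shift of the labels.
3. The active records are labeled by one of the two rules below.
4. With probability $1/2$ the user keeps her record's label. Otherwise she replaces it with a uniform label. She sends the result, $J$.

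Let $\chi=1$ if her record is active and its label is kept, and $\chi=0$ otherwise. For every record, $\mathbb P(\chi=1)=1/4$. When $\chi=0$, the label $J$ is uniform and independent of the randomness in step 3.

**List rule.** Active records receive independent uniform labels, as in local hashing [12]. The server retains $Y=(S,A)$, where $A$ is the set of active records with label $J$.

**Lemma 1.** *The list rule has the following properties.*

*(a) For every vector-valued $\varphi$ on $\mathcal X$ there is a statistic $U_\varphi(Y)$ such that*

$$\mathbb E[U_\varphi\mid x]=\varphi(x),\qquad \mathbb E\big[\|U_\varphi\|^2\mid x\big]\le64\Big(\|\varphi(x)\|^2+\frac1m\sum_{x'}\|\varphi(x')\|^2\Big).$$

*(b) If $P,P'$ are the laws of $Y$ under record distributions $q,q'$, then*

$$\Delta(q,q'):=\sum_x\frac{(q(x)-q'(x))^2}{q(x)+q'(x)+2/m}\le128\,\mathrm{KL}(P\|P').$$

*(c) If $X\sim q$, then $\mathbb P(\chi=1,X=x\mid Y)\le \mathbf 1\{x\in A\}\,\dfrac{mq(x)}{1+mq(x)}$.*

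*Proof.* (a) Take

$$U_\varphi=\frac{4m}{m-1}\sum_{x'\in S}\Big(\mathbf 1\{x'\in A\}-\frac1m\Big)\varphi(x').$$

Given $S$ and the record $x$, the memberships are independent. They have probability $1/m$, except that an active $x$ has probability $\frac12+\frac1{2m}$. Both claims follow, since $x$ is active with probability $1/2$ and $4m/(m-1)\le8$.

(b) Apply (a) with $\varphi=(q-q')/(q+q'+2/m)$. Then $\sum(P-P')U_\varphi=\Delta$ and $\sum(P+P')U_\varphi^2\le64\Delta$. By Cauchy–Schwarz,

$$\Delta\le64\sum\frac{(P-P')^2}{P+P'}\le128\sum\big(\sqrt P-\sqrt{P'}\big)^2\le128\,\mathrm{KL}(P\|P').$$

(c) Let $P_0$ be the law of $(S,A)$ when all memberships have probability $1/m$. Then

$$\mathbb P(Y,\chi=1\mid x)=\tfrac m2\mathbf 1\{x\in A\}P_0(Y),\qquad \mathbb P(Y,\chi=0\mid x)\ge\tfrac12P_0(Y).$$

Bayes' rule gives the claim. ∎

**Direction rule.** Lift $g(x)$ to the unit vector $\bar g(x)=\big(g(x),\sqrt{1-\|g(x)\|^2}\big)$. The seed supplies independent standard Gaussian vectors $c_1,\dots,c_m\in\mathbb R^{d+1}$. An active record receives the label $\arg\max_j\langle c_j,\bar g(x)\rangle$. This is classical Gaussian random coding.

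**Lemma 2.** *From $n$ direction reports, the server can compute $y=\mu+\xi_1+\xi_2$, where both noise terms have mean zero and*

$$\mathbb E\|\xi_1\|^2\lesssim\frac1n,\qquad \mathbb E\,e^{\langle v,\xi_2\rangle}\le e^{\sigma^2\|v\|^2/2}\ \text{ for all }v,\qquad \sigma^2\asymp\frac1{nB}.$$

*Proof.* Given the record $x$, write $c_J=\zeta\bar g(x)+c^\perp$. The vector $c^\perp$ is standard Gaussian on the orthogonal complement of $\bar g(x)$, and is independent of $\zeta$. The scalar $\zeta$ is a maximum of $m$ standard normals if $\chi=1$, and is standard normal otherwise. Hence $\bar\zeta:=\mathbb E\zeta\asymp\sqrt B$ and $\mathbb E\zeta^2\lesssim B$.

Let $y$ be the average of the first $d$ coordinates of $c_J/\bar\zeta$. The average of $\zeta g(X)/\bar\zeta$ defines $\mu+\xi_1$. Given the records, the remainder $\xi_2$ is centered Gaussian with covariance at most $\sigma^2I$, where $\sigma^2=1/(n\bar\zeta^2)$. ∎

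### 3.2 Decoding

Averaging $U_g$ over $K$ list reports gives MSE $\lesssim\kappa/K$. Using $y$ from $K$ direction reports gives MSE $\lesssim1/K+d/(KB)$.

The square-root term of (2) uses $n$ reports of each type. Given a prior on $p$, let $\Pi$ be the posterior law of $\mu$ given the lists $Y^n$. The server outputs the mean of

$$\Gamma(dv)\ \propto\ \exp\Big(-\frac{\|y-v\|^2}{8\sigma^2}\Big)\,\Pi(dv).\tag{3}$$

We bound the Bayes risk of this decoder for every prior. A minimax theorem then supplies one decoder that works for every $p$.

### 3.3 Discussion

A direction report has little noise along any fixed direction, but its total noise grows with $d$. The lists restrict the directions that the server needs to consider. A single list leaves about $\kappa$ candidates, which suggests a factor $\ln\kappa$. Many lists also help to interpret one another, and this gives the factor $\ln(e+\kappa\sqrt{B/K})$ in (2).

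R1 counts consistent records and does not require them to be equally plausible. If $p$ is concentrated on a few records, the server may learn which ones they are. R2 adds a guarantee on likelihoods.

## 4 Performance Analysis

### 4.1 Privacy Analysis

**Proposition 1.** *Any protocol that addresses each user at most once, with an encoder from Section 3.1, is admissible.*

*Proof.* Every label is carried by at least $k$ records, and a replaced label is consistent with all records. This gives R1. The probability of each label lies between $\frac1{2m}$ and $\frac12+\frac1{2m}$. The ratio is $m+1\le M\le e^\varepsilon$, which gives R2. R3 follows from $m\le2^b$. ∎

The converse uses only the following consequence of admissibility. It is a bound on maximal leakage [13].

**Lemma 3.** *In an admissible protocol, let $W(\tau\mid x)$ be the channel from one user's record to the transcript, when the other records are drawn independently from $p$. Then $\sum_\tau\max_xW(\tau\mid x)\le M$.*

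*Proof.* Under R2, $\max_xW(\tau\mid x)\le e^\varepsilon W(\tau\mid x_0)$ for any fixed $x_0$. So the sum is at most $e^\varepsilon$.

Under R1, fix the user's coins. As a function of $x$, the probability of $\tau$ is then a constant times the indicator of a set of size at least $k$. Its maximum is at most $1/k$ times its sum over $x$, so the sum over $\tau$ is at most $N/k$. Averaging over the coins preserves this bound.

Under R3, replace the user by one who sends the successive bits of a fixed string $u\in\{0,1\}^b$. Let $W_u$ be the resulting transcript law. If $u$ extends her bits in $\tau$, then $W(\tau\mid x)\le W_u(\tau)$ for every $x$. Summing over $u$ and $\tau$ gives $2^b$. ∎

### 4.2 Aggregation Distortion

**Theorem 1.** *For all $N,k,\varepsilon,b$ with $M\ge4$, and all $d,K\ge1$,*

$$D^*(K)\asymp\Phi(K).$$

*The upper bound is attained by a non-interactive protocol with one message per user. The lower bound holds for all admissible interactive protocols.*

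#### Achievability

We first study an idealized experiment in which the direction reports are replaced by an exact Gaussian observation. Fix any prior on $p$. Let $Y_1,Y_2,\dots$ be list reports, and let $Z_s=\mu+\gamma/\sqrt s$ with $\gamma$ standard Gaussian and independent of everything else. Put

$$D(n,s)=\mathbb E\big\|\mu-\mathbb E[\mu\mid Y^n,Z_s]\big\|^2,\qquad I(n,s)=I(\mu;Z_s\mid Y^n),\qquad \Lambda(a)=\ln(e+\kappa a).$$

**Lemma 4.** *For every prior, every $s>0$ and every power of two $n$,*

$$\max\Big\{D(n,s),\ \frac{I(n,s)}s\Big\}\le48\Bigg(\frac1n+\sqrt{\frac{\Lambda(\sqrt s/n)}s}\Bigg).$$

*Proof.* By (IM) and the monotonicity of $\Lambda$, it suffices to bound $D$ for all $s$. Write $Z=Z_s$. The chain rule gives

$$\delta_t:=I(Z;Y_t\mid Y^{t-1})=I(t-1,s)-I(t,s).$$

The first three steps show that, for every $t\ge1$,

$$D(t,s)\le\frac4t+8\sqrt{\frac{2\ln(5+3072\,\kappa\delta_t)}s}.\tag{4}$$

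*Step 1: reduction to one user.* Let $\bar\mu=\frac4t\sum_{i\le t}\chi_ig(X_i)$, so that $\mathbb E\|\bar\mu-\mu\|^2\le4/t$. Let $\hat\mu=\mathbb E[\mu\mid Y^t,Z]$. The Jacobian of $z\mapsto\mathbb E[\bar\mu\mid Y^t,Z=z]$ is $s$ times the conditional cross-covariance of $\bar\mu$ and $\mu$. Gaussian integration by parts therefore gives

$$\frac1{\sqrt s}\,\mathbb E\big\langle\gamma,\mathbb E[\bar\mu\mid Y^t,Z]\big\rangle=\mathbb E\langle\bar\mu,\mu-\hat\mu\rangle\ge D(t,s)-2\sqrt{\frac{D(t,s)}t}\ge\frac{D(t,s)}2-\frac2t.$$

Let $O=X_t$ if $\chi_t=1$ and $O=\bot$ otherwise, and set $g(\bot)=0$. Let $\nu$ be the law of $O$ given $(Y^t,Z)$. By symmetry among the $t$ users,

$$D(t,s)\le\frac4t+\frac8{\sqrt s}\,\mathbb E\sum_o\nu(o)\langle\gamma,g(o)\rangle.\tag{5}$$

*Step 2: a reference measure on the list.* Let $\bar q$ be the law of $X_t$ given $Y^{t-1}$, and let $q$ be its law given $(Y^{t-1},Z)$. Put $h(x)=\bar q(x)+1/N$, which has total mass $2$. With $A$ the list of user $t$, define

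$$\nu_0(\bot)=\frac12,\qquad \nu_0(x)=\frac{h(x)}{2h(A)}\quad(x\in A).$$

This measure has mass at most one. It depends only on $Y^t$, so it is independent of $\gamma$.

Let $H=\mathbb E\,\mathrm{KL}(\nu\|\nu_0)$. For $\beta>0$, (DV) and Jensen's inequality bound the expectation in (5) by $H/\beta+\beta/2$. Optimizing over $\beta$ bounds it by $\sqrt{2H}$.

*Step 3: bounding $H$.* Since $\nu$ is the conditional law of $O$,

$$H=\mathbb E\ln\frac{\nu(O)}{\nu_0(O)}\le\ln\mathbb E\frac{\nu(O)}{\nu_0(O)}.$$

Condition on $(Y^{t-1},Z)$. The outcome $\bot$ contributes at most $2$ to the last expectation. The outcome $x$ has probability $q(x)/4$, and given this outcome, $\mathbb E\,h(A)\le h(x)+2/m$. By Lemma 1(c), these outcomes contribute at most

$$\sum_x\frac{q(x)}2\cdot\frac{mq(x)}{1+mq(x)}\Big(1+\frac2{mh(x)}\Big)\le\frac12+\sum_x\frac{q(x)^2}{(1+mq(x))\,h(x)}.$$

The terms with $q(x)\le2h(x)$ sum to at most $2$. For each other term, $q(x)>2\bar q(x)$ and $h(x)\ge1/N$, so

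$$\frac{q(x)^2}{(1+mq(x))h(x)}\le\frac Nm\cdot\frac{q(x)^2}{q(x)+1/m}\le24\kappa\,\frac{(q(x)-\bar q(x))^2}{q(x)+\bar q(x)+2/m}.$$

Lemma 1(b) gives $\mathbb E\,\Delta(q,\bar q)\le128\delta_t$. Thus $H\le\ln(5+3072\kappa\delta_t)$, which proves (4).

*Step 4: the recursion.* We induct over powers of two, for all $s$ at once. The case $n=1$ follows from $D\le1$. For $n\ge2$, put $a=\sqrt s/n$. The induction hypothesis and (IM) give

$$I(n/2,s)\le48\Big(\frac sn+\sqrt{s\Lambda(2a)}\Big).$$

The increments $\delta_t$ for $n/2<t\le n$ sum to at most $I(n/2,s)$. Hence one of them satisfies

$$\kappa\delta_t\le96\kappa\big(a^2+a\sqrt{\Lambda(2a)}\big)\le192(e+\kappa a)^2,$$

where we used $\kappa\ge1$. For this $t$, the logarithm in (4) is at most $14+2\Lambda(a)\le16\Lambda(a)$. Therefore

$$D(n,s)\le D(t,s)\le\frac8n+8\sqrt{\frac{32\Lambda(a)}s}.$$

Since $8\sqrt{32}<48$, the induction closes. ∎

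Choosing a time with a small information increment is the idea behind the pinning lemma [14]. Gaussian observations are used to trade covariance against information in [15]. In Lemma 4, the increment enters only through a logarithm, which keeps the constant from growing along the recursion.

*Proof of the upper bound in Theorem 1.* Outputting zero gives MSE at most $1$, and Section 3.2 gives the two terms proportional to $1/K$. It remains to obtain the square-root term for $K\ge2$.

Take $n$ users of each type, where $n$ is a power of two in $(K/4,K/2]$. Put $s=1/\sigma^2\asymp KB$ and $\beta=s/4$, and fix a prior. We compare (3) with the idealized posterior by a standard PAC-Bayes argument [16]. The measure $\Gamma$ minimizes

$$\Psi(\Gamma')=\beta\int\Big(\tfrac12\|v-\mu\|^2-\langle\xi_1+\xi_2,v-\mu\rangle\Big)d\Gamma'(v)+\mathrm{KL}(\Gamma'\|\Pi).$$

Let $\Gamma'$ be the law of $\mu$ given $(Y^n,Z_s)$. Given $p$, it is independent of $(\xi_1,\xi_2)$. Hence

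$$\mathbb E\Psi(\Gamma')=\beta D(n,s)+I(n,s).$$

On the other hand, (DV) and Lemma 2 give

$$\mathbb E\Big[\int\Big(\beta\langle\xi_2,v-\mu\rangle-\frac\beta8\|v-\mu\|^2\Big)d\Gamma-\mathrm{KL}(\Gamma\|\Pi)\Big]\le0.$$

Also $\langle\xi_1,v-\mu\rangle\le\frac18\|v-\mu\|^2+2\|\xi_1\|^2$. Substituting both into $\Psi(\Gamma)\le\Psi(\Gamma')$ yields

$$\mathbb E\int\|v-\mu\|^2d\Gamma\le4D(n,s)+\frac{16I(n,s)}s+8\,\mathbb E\|\xi_1\|^2\lesssim\frac1K+\sqrt{\frac{\ln(e+\kappa\sqrt{B/K})}{KB}}.$$

By Jensen's inequality, this bounds the Bayes risk of the mean of $\Gamma$.

The encoders do not depend on the prior. For decoders with values in the unit ball, the average risk is convex in the decoder. It is also linear and continuous in the prior, and the priors form a weakly compact convex set. By Fan's minimax theorem [17], the minimax risk equals the largest Bayes risk. Proposition 1 gives admissibility. ∎

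#### Converse

We follow the Fisher information approach of [6]. Only $N$ records are available, so we use a random update map and tilt the record distribution. The tilts are truncated so that no small set of records carries too much information.

*Proof of the lower bound in Theorem 1.* Two records with opposite unit updates give $D^*(K)\gtrsim1/K$, even from raw data. Put

$$s=KB,\qquad \lambda=\kappa\sqrt{B/K},\qquad \alpha=\min\Big\{1,\ \frac ds,\ \frac\lambda{\sqrt s},\ \sqrt{\frac{\ln(e+\lambda)}s}\Big\}.$$

Since $\lambda/\sqrt s=\kappa/K$, it suffices to prove $D^*(K)\gtrsim\alpha$.

*Step 1: the instance.* Let

$$\ell=\lceil\alpha s\rceil\le d,\qquad \eta=\sqrt\alpha/2,\qquad L=2e^{\ell\eta^2},\qquad N'=N-1.$$

Then $\ell\eta^2\le(\ln(e+\lambda)+1)/4$. Since $\lambda\le N$ and $N\ge4$,

$$L\le3(e+\lambda)^{1/4}\le2N'.\tag{6}$$

Reserve a record $x_0$ with $g(x_0)=0$. For the other records, draw independent uniform $z_x\in\{\pm1\}^\ell$ and set $g(x)=z_x/\sqrt\ell$. The protocol may depend on this draw. For $\theta\in[-\eta,\eta]^\ell$ and $x\ne x_0$, define

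$$\omega_x=\prod_{j=1}^\ell(1+\theta_jz_{xj}),\qquad \tilde\omega_x=\min\{\omega_x,L\},\qquad \Omega=\frac1{N'}\sum_{x\ne x_0}\tilde\omega_x,$$

$$p_\theta(x)=\frac{\tilde\omega_x}{N'(48+\Omega)},\qquad p_\theta(x_0)=\frac{48}{48+\Omega}.$$

These probabilities are positive and Lipschitz in $\theta$. For almost every $\theta$, the score is $\psi_x-\mathbb E_{p_\theta}\psi_X$, where $\psi_{x_0}=0$ and

$$\psi_x=\mathbf 1\{\omega_x<L\}\Big(\frac{z_{xj}}{1+\theta_jz_{xj}}\Big)_{j\le\ell}.$$

Write $\mu(\theta)$ for the mean update, and $\mathbb E_z$ for expectation over the update map.

*Step 2: the mean moves with $\theta$.* We have

$$\operatorname{div}\mu(\theta)=\mathbb E_{p_\theta}\langle g(X),\psi_X\rangle-\langle\mathbb E_{p_\theta}g(X),\mathbb E_{p_\theta}\psi_X\rangle.$$

Since $\eta\le1/2$, every $x\neq x_0$ satisfies $\|\psi_x\|\le2\sqrt\ell$ and $\langle g(x),\psi_x\rangle\ge\frac23\sqrt\ell\,\mathbf 1\{\omega_x<L\}$. Let $\Omega'=\frac1{N'}\sum_{x\ne x_0}\omega_x\mathbf 1\{\omega_x<L\}$, so that $\Omega'\le\Omega$. Then

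$$\frac{\operatorname{div}\mu(\theta)}{\sqrt\ell}\ge\frac{2\Omega'}{3(48+\Omega)}-\frac{2\Omega^2}{48^2}\ge\frac{2\Omega'}{3\cdot48}-\frac{8\Omega^2}{3\cdot48^2}.$$

Now $\mathbb E_z\omega_x=1$ and $\mathbb E_z\omega_x^2\le L/2$. Hence $\mathbb E_z\Omega'\ge1/2$, and (6) gives $\mathbb E_z\Omega^2\le1+L/N'\le3$. It follows that

$$\mathbb E_z\operatorname{div}\mu(\theta)\ge\sqrt\ell/288.\tag{7}$$

*Step 3: the transcript carries little information.* The score of the transcript is $\sum_r\big(\mathbb E[\psi_{X_r}\mid\tau]-\mathbb E\psi_{X_r}\big)$. Its summands are orthogonal, because the records are independent both unconditionally and given $\tau$. So the trace of the Fisher information is at most $\sum_r\mathbb E\|\mathbb E[\psi_{X_r}\mid\tau]\|^2$.

Let $\mathcal V$ be a $1/2$-net of the unit sphere with $|\mathcal V|\le5^\ell$. Let $W$ be the channel of user $r$ from Lemma 3, and put $a_x=\tilde\omega_x/L\in[0,1]$. Jensen's inequality, Lemma 3 and the bound $p_\theta(x)\le La_x/N'$ give

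$$\begin{aligned}\mathbb E\|\mathbb E[\psi_{X_r}\mid\tau]\|^2&\le4\sum_\tau\max_{v\in\mathcal V}\sum_xp_\theta(x)W(\tau\mid x)\langle v,\psi_x\rangle^2\\&\le32B+\frac{4ML}{N'}\max_{v\in\mathcal V}\sum_{x\ne x_0}a_x\big(\langle v,\psi_x\rangle^2-8B\big)_+.\end{aligned}\tag{8}$$

The right side does not depend on the protocol.

Under the law of $z_x$ with density $\omega_x$, the variables $z_{xj}/(1+\theta_jz_{xj})$ are independent and centered. Each has a range of length at most $8/3$. By Hoeffding's lemma, their linear combinations with unit coefficient vector are sub-Gaussian with variance proxy $2$. Thus $\mathbb E_z[\omega_xe^{\langle v,\psi_x\rangle^2/8}]\le\sqrt2$.

Use $e^{au}\le1+a(e^u-1)$ for $a\in[0,1]$, together with $a_x\le\omega_x/L$. This gives

$$\mathbb E_z\exp\Big(\frac{a_x}8\big(\langle v,\psi_x\rangle^2-8B\big)_+\Big)\le1+\frac{\sqrt2}{LM}.$$

By independence over $x$, the expected maximum in (8) is at most $8\big(\ell\ln5+\sqrt2N'/(LM)\big)$. Averaged over the update map, the trace of the Fisher information is therefore

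$$\lesssim K\,(B+\ell L/\kappa).\tag{9}$$

*Step 4: conclusion.* We apply the van Trees argument [18]. Give the coordinates of $\theta$ independent densities $\eta^{-1}\cos^2(\pi\theta_j/2\eta)$. Let $\Sigma$ be the gradient in $\theta$ of the log joint density of $(\theta,\tau)$. Integration by parts gives

$$\mathbb E\langle\hat\mu-\mu(\theta),\Sigma\rangle=\mathbb E\operatorname{div}\mu(\theta).$$

Also, $\mathbb E\|\Sigma\|^2$ equals the mean trace of the Fisher information plus $\ell\pi^2/\eta^2$. Apply Cauchy–Schwarz jointly over the update map, $\theta$ and $\tau$. By (7) and (9),

$$D^*(K)\gtrsim\frac{\ell}{K(B+\ell L/\kappa)+\ell/\eta^2}\gtrsim\min\Big\{\frac\ell s,\ \frac\lambda{L\sqrt s},\ \eta^2\Big\}.$$

The first and third entries are at least $\alpha/4$. By (6), $\lambda/L\gtrsim\min\{\lambda,\sqrt{\ln(e+\lambda)}\}$, so the second is also $\gtrsim\alpha$. ∎

Theorem 1 has three consequences under anonymity alone.

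1. As $K\to\infty$, anonymity multiplies the worst-case MSE by a factor of order $1+\min\{k,\ d/\ln(N/k)\}$. A scheme that averages i.i.d. unbiased per-user estimates has MSE proportional to $1/K$. In the worst case it therefore pays this factor at every $K$.
2. Joint decoding can do much better. Let $k=\sqrt N$, $K\le\sqrt N$ and $d\ge\sqrt K\ln N$. Then $D^*(K)\asymp K^{-1/2}$, however large $d$ and $N$ are.
3. If $K\le\ln(N/k)/\ln(ek)$, then $D^*(K)\asymp1/K$ in every dimension. Anonymity then costs only a constant factor.

### 4.3 Federated Learning Convergence

We use the following assumptions.

- **AS1.** Each $f(\cdot,x)$ is $\rho_c$-strongly convex on $\mathcal W$, with subgradients $\nabla f(w,x)$ of norm at most $G$.
- **AS2.** Each $f(\cdot,x)$ is $\rho_s$-smooth. Write $Q=\rho_s/\rho_c$.

Let $w^*$ minimize $F$, and let $\mathcal E(w)=F(w)-F(w^*)$.

**Theorem 2.** *Let $M\ge4$.*

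*(a) Under AS1 and AS2, some admissible protocol satisfies, for every $p$,*

$$\mathbb E\,\mathcal E(\hat w)\lesssim Q\,\frac{G^2}{\rho_c}\,\Phi(K).$$

*(b) Under AS1 alone, some admissible protocol satisfies, for every $p$,*

$$\mathbb E\,\mathcal E(\hat w)\lesssim\frac{G^2}{\rho_c}\Bigg(\frac1K+\min\Bigg\{\frac d{KB},\ \frac\kappa K,\ \sqrt{\frac{\ln N}{KB}}\Bigg\}\Bigg).$$

*(c) There are a domain and a loss satisfying AS1 and AS2 with $Q=1$ for which every admissible protocol has*

$$\sup_p\mathbb E\,\mathcal E(\hat w)\gtrsim\frac{G^2}{\rho_c}\,\Phi(K).$$

*Proof.* For (c), take $f(w,x)=\frac{\rho_c}2\|w-Rg(x)\|^2$ on the ball of radius $R=G/(2\rho_c)$. Then $\mathcal E(w)=\frac{G^2}{8\rho_c}\|w/R-\mu\|^2$, and Theorem 1 applies.

For (a) and (b), rescale the loss so that $G=1$. Every round uses fresh users, with the update map $g_t(x)=\nabla f(w_t,x)$ and mean $\mu_t$. Proposition 1 gives admissibility. AS1 implies $\mathcal E\le1/(2\rho_c)$ throughout $\mathcal W$.

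*(a)* Let $\hat g_t$ be the estimate from Theorem 1, and let $w_{t+1}$ be the projection of $w_t-\hat g_t/(2\rho_s)$ onto $\mathcal W$. This point minimizes $\langle\hat g_t,u-w_t\rangle+\rho_s\|u-w_t\|^2$ over $u\in\mathcal W$. Smoothness, convexity and two applications of Young's inequality give, for every such $u$,

$$F(w_{t+1})\le F(u)+\tfrac32\rho_s\|u-w_t\|^2+\|\hat g_t-\mu_t\|^2/\rho_s.$$

Take $u=w_t+(w^*-w_t)/(6Q)$, and use $\|w_t-w^*\|^2\le2\mathcal E(w_t)/\rho_c$. Then

$$\mathcal E(w_{t+1})\le\Big(1-\frac1{12Q}\Big)\mathcal E(w_t)+\frac{\|\hat g_t-\mu_t\|^2}{\rho_s}.$$

So an epoch of $\lceil24Q\rceil$ rounds, with $n'$ users per round, divides the expected gap by at least $4$ and adds $O(\Phi(n')/\rho_c)$.

Run epochs with $n'=1,2,4,\dots,n$, where $n$ is the largest power of two not exceeding $K/(50Q)$. This uses at most $K$ users. Since $n'\Phi(n')$ is nondecreasing, the final expected gap is

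$$\lesssim\frac1{\rho_c}\Big(\frac1{n^2}+\sum_{j=0}^{\log_2n}4^{-j}\,\Phi(n/2^j)\Big)\lesssim\frac{\Phi(n)}{\rho_c}\lesssim\frac{Q\,\Phi(K)}{\rho_c}.$$

If $K<50Q$, any point of $\mathcal W$ satisfies the claim.

*(b)* We use the weighted averaging argument of [19]. Run $T$ projected steps of size $4/(\rho_c(t+1))$ along estimates $\hat g_t$ with $\mathbb E\|\hat g_t\|^2\le V$. Let $\hat w$ be the average of the iterates with weights proportional to $t$.

Set $b_t=0$ if $\hat g_t$ is conditionally unbiased, and $b_t=\mathbb E\|\hat g_t-\mu_t\|^2$ otherwise. With $d_t=\mathbb E\|w_t-w^*\|^2$, strong convexity and Young's inequality give

$$\begin{aligned}\mathbb E\,\mathcal E(w_t)&\le\mathbb E\langle\hat g_t,w_t-w^*\rangle-\frac{\rho_c}4d_t+\frac{b_t}{\rho_c}\\&\le\frac{2V}{\rho_c(t+1)}+\frac{\rho_c}8\big((t-1)d_t-(t+1)d_{t+1}\big)+\frac{b_t}{\rho_c}.\end{aligned}$$

Multiplying by $t$ and summing yields

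$$\mathbb E\,\mathcal E(\hat w)\le\frac1{\rho_cT}\Big(4V+2\sum_tb_t\Big).\tag{10}$$

With one user per round, Lemmas 1(a) and 2 give unbiased estimates with $V\lesssim\kappa$ and $V\lesssim1+d/B$, respectively. This proves two of the three bounds.

For the third, use $T=\lfloor\sqrt K\rfloor$ rounds, each with $n=T$ direction reports, producing $y_t=\mu_t+\xi_1+\xi_2$. As in private multiplicative weights [20], the server maintains one estimate of $p$ across rounds. Write $g_t(q)=\sum_xq(x)g_t(x)$. Start from the uniform $q_0$ and set

$$q_t=\arg\min_q\Big\{\tfrac12\|g_t(q)-y_t\|^2+\tfrac1\beta\mathrm{KL}(q\|q_{t-1})\Big\},\qquad \hat g_t=g_t(q_t).$$

We may take $V=1$. First-order optimality, tested at $p$, gives

$$\beta\langle\hat g_t-y_t,\hat g_t-\mu_t\rangle\le\mathrm{KL}(p\|q_{t-1})-\mathrm{KL}(p\|q_t)-\mathrm{KL}(q_t\|q_{t-1}).$$

By (DV) and Lemma 2,

$$\beta\,\mathbb E\langle\xi_2,\hat g_t\rangle\le\mathbb E\,\mathrm{KL}(q_t\|q_{t-1})+\beta^2\sigma^2/2.$$

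Also, $\mathbb E\langle\xi_2,\mu_t\rangle=0$ and $2\langle\xi_1,\hat g_t-\mu_t\rangle\le\|\xi_1\|^2+\|\hat g_t-\mu_t\|^2$. Sum over $t$ and use $\mathrm{KL}(p\|q_0)\le\ln N$ to obtain

$$\frac1T\sum_tb_t\lesssim\frac1n+\beta\sigma^2+\frac{\ln N}{\beta T}.$$

Choose $\beta=\sqrt{\ln N/T}/\sigma$ and substitute into (10). Since $\ln N\ge B$, all terms are $\lesssim\rho_c^{-1}\sqrt{\ln N/(KB)}$. ∎

Under anonymity alone with $k\le\min\{N^{1-c},N/4\}$, part (b) gives excess risk $O\big(G^2/(\rho_c\sqrt{cK})\big)$. This bound depends on neither the model size nor the universe size. The protocol is explicit, although the server stores $N$ weights.

## 5 Conclusions

For i.i.d. records and $M\ge4$, we determined the worst-case aggregation error under lifetime $k$-anonymity up to universal constants, alone or together with LDP and a bit budget. A seeded labeling followed by randomized response, the architecture introduced in CPA, is order-optimal when list and direction reports are decoded together. The same law governs smooth, strongly convex learning with bounded gradients, up to the condition number.

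Our protocols may enumerate the record universe, and the decoder attaining the sharp logarithm comes from a minimax argument. Efficient decoders for structured universes remain open, as does the exact rate for non-smooth losses in the square-root regime. Malicious users are not treated here.
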